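\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newcommand{\E}{\operatorname{E}}
\newcommand{\ra}{\rightarrow}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\RW}{\operatorname{RW}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cube}{\{-1,1\}^n}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Agnostically Learning Low-Communication Functions\\ from Random Walks}
\author{Claude}
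\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a class of Boolean functions is agnostically learnable from a random walk on $\cube$, in time polynomial in $n$ and $1/\eps$, whenever its members have randomized two-party protocols of cost $O(\log n)$ and error $1/n$ for every partition of the variables. More generally, it suffices that the normalized communication matrices have polynomially bounded Schatten $p$-norm for some fixed $p<2$. The proof rests on a structure theorem with polynomial bounds: every such function is close to a combination, of polynomial total weight, of plane waves multiplied by polynomials of logarithmic degree. The polynomial factors cannot be omitted.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation}

A learner that watches a system evolve cannot choose its examples, but it may profit from the similarity of consecutive ones. The {\em random walk model}~\cite{AV95,BFH02} isolates this advantage. The learner sees the values of an unknown function $f$ along a simple random walk on the hypercube, and it has to predict $f$ at a fresh uniform point. Bshouty, Mossel, O'Donnell, and Servedio~\cite{BMOS05} showed that DNF formulas can be learned in this way, even under random classification noise. Arpe and Mossel~\cite{AM08} asked whether the model also withstands {\em agnostic} noise~\cite{KSS94}, where $f$ is arbitrary and the learner must compete with the best member of a given class. They proved that it does for juntas.

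Both results rely on the Bounded Sieve, which finds large Fourier coefficients in time exponential in their degree. Arpe and Mossel point out that this is the obstacle to transferring the query algorithm of Gopalan, Kalai, and Klivans~\cite{GKK08} for sparse polynomials. Even a sieve without a degree restriction would only reach classes that are described by their large Fourier coefficients. One would like a criterion for agnostic learnability from random walks that refers neither to a particular basis nor to a particular representation of the concepts.

We give such a criterion. Split the variables between two players in an arbitrary way. If the players can always evaluate the concept with little communication, then the concept can be learned agnostically from a random walk. The learner does not need to know the protocols, and the protocols for different partitions may be unrelated.

\subsection{Our Results and Techniques}

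\begin{theorem}\label{thm:comm}
Let $s\geq 3$ and $C\geq 1$. Let $\C$ be the class of all $g:\cube\ra\{-1,1\}$ that have, for every partition of the variables into two sets, a public-coin protocol of cost at most $C\log_2 s$ that errs with probability at most $1/s$ on each input. Then $\C$ is agnostically learnable from a random walk, with accuracy $\eps$ and confidence $1-\delta$, in time $(ns/\eps)^{O(C^3)}\cdot\poly(\log(1/\delta))$.
\end{theorem}

Thus logarithmic cost with error $1/n$ gives polynomial time, and polylogarithmic cost with error $1/3$ gives quasi-polynomial time. The theorem follows from a statement about singular values. For $S\subseteq[n]$, arrange the values $2^{-n/2}g(x)$ in a matrix whose rows are indexed by the variables in $S$ and whose columns are indexed by the others. Let $\|g\|_{S,p}$ be the $\ell^p$-norm of its singular values, and put
\[W_p(g)=\max_{S\subseteq[n]}\|g\|_{S,p}\; .\]

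\begin{theorem}\label{thm:main}
There is an algorithm that receives $1\leq p<2$, $W\geq 1$, $\eps,\delta\in(0,1/2]$, and a random walk labeled by an arbitrary $f:\cube\ra\{-1,1\}$. With probability at least $1-\delta$, it returns a Boolean hypothesis $h$ such that
\begin{equation}\label{eqn:main}
\Pr[h(x)\neq f(x)]\leq \tfrac12\E\big[\max\{0,1-f(x)g(x)\}\big]+\eps
\end{equation}
for all $g:\cube\ra\R$ with $W_p(g)\leq W$. The running time, and the time to evaluate $h$, are at most $(nW/\eps)^{O((2-p)^{-3})}\cdot\poly(\log(1/\delta))$.
\end{theorem}

For Boolean $g$, the right-hand side of~(\ref{eqn:main}) is $\Pr[g(x)\neq f(x)]+\eps$. For real $g$, it is at most $\frac12\E|f-g|+\eps$, so the theorem also covers functions that are merely close to one with small $W_p$. The range of $p$ is best possible, since $W_2(g)=1$ for every Boolean $g$.

\begin{corollary}\label{cor:classes}
The following classes are agnostically learnable from a random walk in time polynomial in $n$, $s$, $1/\eps$, and $\log(1/\delta)$:
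\begin{enumerate}[(a)]
\item Boolean functions whose matrix has rank at most $s$ for every partition, for instance those that have an oblivious read-once branching program of width $s$ in every variable order;
\item halfspaces with arbitrary weights;
\item Boolean functions with $\sum_S|\hat g(S)|\leq s$, for instance parity decision trees of size $s$.
\end{enumerate}
Without noise, majority votes of $s$ such functions are learnable in polynomial time as well. This includes thresholds of parities of total weight $s$ and intersections of $s$ halfspaces.
\end{corollary}

The hypotheses are improper. The constants in the exponents are very large, and we have not tried to reduce them.

The proof has three parts. The first is a {\em structure theorem} (Theorem~\ref{thm:structure}). If a bounded function $f$ correlates with a function of small $W_p$, then it correlates with $e^{\ii\theta\cdot x}q(x)$ for some $\theta\in\R^n$ and some polynomial $q$ of logarithmic degree, and $q$ inherits part of the low-rank structure. To prove this, we go through the variables and toss a coin for each. Either we expand in a well-chosen basis for that variable, which lowers the average of $\|\cdot\|_{S,p}$, or we undo some noise on it, which raises the average. A matrix inequality shows that the first operation pays for the second.

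The second part is a {\em sieve} that locates $\theta$ (Theorem~\ref{thm:sieve}). Suppose that $\theta$ is known up to squared distance $\Delta$. After dividing $f$ by the current guess, the part of $f$ that we are looking for survives for about $n/\Delta$ steps of the walk. From segments of roughly this length, we compute a compressed description of the derivatives of all orders of a smoothed version of $f$. Randomized rounding turns this description into a better guess, and a packing bound keeps the list of guesses short.

The third part applies the same compression once more to find a substitute for $q$. This gives a weak learner, which we then boost.

\subsection{Related Work}

Decision trees can be learned agnostically from random walks by combining the Bounded Sieve with the agnostic boosting of Kalai and Kanade~\cite{KK09} or Feldman~\cite{Fel10}. Our boosting step is theirs. For thresholds of parities, Jackson and Wimmer~\cite{JW14} obtained quasi-polynomial time, and Roch~\cite{Roc07} obtained polynomial time for a walk that updates the coordinates cyclically. Cornacchia, Mikulincer, and Mossel~\cite{CMM26} learn juntas from random walks by gradient descent. Halfspaces are agnostically learnable from independent uniform examples in time $n^{\poly(1/\eps)}$~\cite{KKMS08}, and with queries under the Gaussian distribution in time $\poly(n)2^{\poly(1/\eps)}$~\cite{DKKTZ23}. Gheorghiu~\cite{Ghe27} learns DNF formulas agnostically with queries, in polynomial time for constant $\eps$. Our results do not transfer that algorithm to random walks.

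Nisan~\cite{Nis93} used two-party protocols to prove lower bounds for threshold circuits. Karchmer asked which learning algorithms follow from this method. He obtained average-case learners~\cite{Kar23a} and agnostic query learners with nontrivial savings over exponential time~\cite{Kar23b}. Theorem~\ref{thm:comm} gives a worst-case, passive, polynomial-time answer for two parties. Functions of low rank along one known variable order are exactly learnable with queries in the absence of noise~\cite{BBBKV00}. Esfandiari and Hajiaghayi~\cite{EH27} learn combinations of plane waves from independent examples, under any distribution, in time $2^{O(n/\log\log n)}$. Their {\em phase weight} is an upper bound on $W_1$. The example at the end of Section~\ref{sec:structure} shows that, for real-valued functions, it can be superpolynomially larger.

The closest relative of our structure theorem is the inverse theorem for the swap norm of Bhangale, Khot, Liu, and Minzer~\cite{BKLM24}, which also produces a product function times a low-degree polynomial. Their hypothesis is weaker than ours, and they allow larger alphabets. On the other hand, their degree is exponential and their correlation is doubly exponentially small, whereas we need logarithmic degree and inverse polynomial correlation. Measuring random coordinates to reduce entanglement is an idea of Brand\~ao and Harrow~\cite{BH16}, related to correlation rounding~\cite{BRS11}. The row and column norms that we compare are those of the noncommutative Khintchine inequality (see~\cite{PX03}).

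Compressing a tensor one coordinate at a time goes back to the tomography of matrix product states~\cite{Cra10}. Bakshi et al.~\cite{Bak24} analyze it in the agnostic setting, and they also maintain well-separated lists of product states. Liu and Li~\cite{LL22} use a similar compression for moment tensors. Applied directly to $f$, the method would need pairs of points that agree on a prescribed set of coordinates, which a walk does not supply. We therefore apply it to a different tensor.

\subsection{Organization of This Paper}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the learning model. The structure theorem is proved in Section~\ref{sec:structure}. Section~\ref{sec:compress} contains the compression procedure, and Section~\ref{sec:sieve} the sieve. The learner is assembled in Section~\ref{sec:learning}. The Appendix proves the matrix inequality (Section~\ref{sec:matrix}) and converts protocols into bounds on $W_p$ (Section~\ref{sec:protocols}).

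\section{Preliminaries}\label{sec:prelim}

Throughout, $1\leq p<2$ and $t=2/p-1$, so that $t\leq 2-p\leq 2t$. All constants hidden by $O(\cdot)$ are absolute. A {\em function on} $J\subseteq[n]$ is a map $\{-1,1\}^J\ra\CC$, and $\langle f,g\rangle=\E[f\bar g]$ under the uniform distribution. We write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,\chi_S\rangle$. For $\rho\in\CC$, the operator $T_\rho$ multiplies $\chi_S$ by $\rho^{|S|}$. The coordinate-wise product of $x$ and $y$ is $x\odot y$.

\paragraph{Schatten norms.}
For a matrix $M$ and $r>0$, let $\|M\|_r$ be the $\ell^r$-(quasi-)norm of its singular values. We use the following standard facts~\cite{McC67,PX03}. H\"older's inequality $\|MN\|_r\leq\|M\|_a\|N\|_b$ holds whenever $1/r=1/a+1/b$. For $r\leq1$, we have $\|M+N\|_r^r\leq\|M\|_r^r+\|N\|_r^r$. The $p$-norm arises by complex interpolation, with parameter $t$, between the $2$-norm and the $1$-norm. Hence
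\begin{equation}\label{eqn:threelines}
\|MX^t\|_p\leq\|M\|_2^{1-t}\,\|MX\|_1^t\qquad\text{for all }X\succeq0\; ,
\end{equation}
and a linear map into a Hilbert space that has norm at most $1$ for the $2$-norm and at most $\lambda$ for the $1$-norm has norm at most $\lambda^t$ for the $p$-norm.

Negative powers of a matrix $X\succeq0$ are taken on its range. If $\|X\|_2=1$ and $G$ vanishes on the kernel of $X$, then H\"older's inequality gives
\begin{equation}\label{eqn:holder}
\|G\|_p\leq\|GX^{-t}\|_2\; .
\end{equation}
Suppose that stacking $G_1,\ldots,G_m$ vertically gives a matrix of $p$-norm $1$. Then $X=(\sum_jG_j^*G_j)^{p/4}$ has $\|X\|_2=1$, and since $4/p=2+2t$,
\begin{equation}\label{eqn:stack}
\sum_j\|G_j\|_p^2\leq\sum_j\|G_jX^{-t}\|_2^2=\tr X^2=1\; .
\end{equation}
The same holds for horizontal stacks, with $Y=(\sum_jG_jG_j^*)^{p/4}$ acting from the left.

For a function $h$ on $J$ and $S\subseteq J$, let $M_S(h)$ be the matrix of the values $2^{-|J|/2}h(x)$ with rows indexed by $x|_S$, and let $\|h\|_{S,p}=\|M_S(h)\|_p$. This norm is at least $\|h\|_2$ and is multiplicative under tensor products. It is unchanged by complementing $S$ and by unitaries that act on one side of the partition. We use the same notation, without the normalizing factor, for vectors in $(\CC^3)^{\otimes n}$. A polynomial $q$ on $[n]$ is {\em admissible} if it is multilinear and homogeneous and $\|q\|_{[k],p}\leq1$ for $k=1,\ldots,n$.

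\paragraph{Centers.}
A {\em center} is a tuple $\phi=(\phi_i)$ of functions of one variable, each of norm $1$. Let $\Pi_{\phi_i}$ be the projection onto the orthogonal complement of $\phi_i$. For $0<\eta<1$, define
\[D_{\phi,\eta}=\bigotimes_i(I-\eta\Pi_{\phi_i})\; ,\qquad d(\phi,\phi')=\sum_i\big(1-|\langle\phi_i,\phi_i'\rangle|^2\big)\; .\]
A {\em frequency} $\theta\in\R^n$ defines the {\em plane wave} $\omega_\theta(x)=e^{\ii\theta\cdot x}$, and we identify it with the center $(e^{\ii\theta_ix_i})_i$. Then $D_{\theta,\eta}f=\omega_\theta T_{1-\eta}(\bar\omega_\theta f)$. Moreover,
\[d(\theta,\theta')=\sum_i\sin^2(\theta_i-\theta_i')=\|\pi(\theta)-\pi(\theta')\|^2\; ,\quad\text{where }\pi(\theta)_i=(\sin^2\theta_i,\ \sin\theta_i\cos\theta_i)\in\R^2\; .\]
Each $\pi(\theta)_i$ ranges over a circle of diameter $1$ through the origin.

\begin{lemma}\label{lem:centers}
For any two centers $\phi$ and $\phi'$,
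\[\text{(a)}\quad D_{\phi,\eta}\preceq e^{\eta d(\phi,\phi')}D_{\phi',\eta/4}\; ,\qquad\qquad
\text{(b)}\quad\|D_{\phi,\eta}^{1/2}D_{\phi',\eta}^{1/2}\|_\op\leq e^{-\eta d(\phi,\phi')/4}\; .\]
\end{lemma}
\begin{proof}
Both claims tensorize, so consider one coordinate, with projections $\Pi,\Pi'$ and operators $D,D'$. Since $\|\Pi-\Pi'\|_\op=\sqrt d$, we have $\Pi'\preceq2\Pi+2dI$. Hence $D\preceq(1+\eta d)I-\frac\eta2\Pi'\preceq(1+\eta d)(I-\frac\eta4\Pi')$, which gives~(a). The smallest eigenvalue of $\Pi+\Pi'$ is $1-\sqrt{1-d}\geq d/2$. Thus $D+D'\preceq2\mu I$ for $\mu=1-\eta d/4$, and $D^{1/2}D'D^{1/2}\preceq2\mu D-D^2\preceq\mu^2I$. This gives~(b).
\end{proof}

\section{The Random Walk Learning Model}\label{sec:model}

The oracle $\RW(f)$ starts at a uniform point of $\cube$. In each step, it flips one uniformly chosen coordinate and reveals the new point together with its label. An algorithm {\em agnostically learns} $\C$ with accuracy $\eps$ and confidence $1-\delta$ if, for every Boolean $f$, its hypothesis $h$ satisfies $\Pr[h\neq f]\leq\opt_\C(f)+\eps$ with probability at least $1-\delta$. Here $\opt_\C(f)=\min_{g\in\C}\Pr[g\neq f]$. We count arithmetic operations on real numbers, and we treat the diagonalization of a Hermitian matrix as a polynomial-time operation.

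As in~\cite{BMOS05}, we use the walk to produce correlated pairs. Let it run for a Poisson number of steps with mean $nT/2$. The coordinates are then flipped independently, and each has correlation $e^{-T}$ with its initial value. With $T=\ln(n/\delta')$, the endpoint is within total variation distance $\delta'$ of uniform, whatever the past. With $T=-\ln(1-\eta)$, the two endpoints form a {\em $(1-\eta)$-correlated pair}. We alternate between the two kinds of segments and choose $\delta'$ much smaller than $\delta$ divided by the number of pairs. We may thus assume access to independent labeled $(1-\eta)$-correlated pairs with uniform marginals, for any $\eta\leq1/2$ of our choice.

The labels can be replaced by any efficiently computable function of $x$ and $f(x)$. Our subroutines are therefore stated for complex functions with $|f|\leq1$. Expectations are estimated by medians of means. If the second moment is at most $1$, then accuracy $\alpha$ with failure probability $\delta'$ takes $O(\alpha^{-2}\log(1/\delta'))$ samples. A subroutine that exceeds its stated time bound is aborted.

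\section{A Structure Theorem for Low-Communication Functions}\label{sec:structure}

\begin{theorem}\label{thm:structure}
For $W\geq1$ and $0<\eps\leq1/2$, there is $K=O(t^{-2}\log(nW/\eps))$ with the following property. If $W_p(g)\leq W$, $|f|\leq1$, and $|\langle f,g\rangle|\geq\eps$, then
\[|\langle f,\omega_\theta q\rangle|\geq e^{-K}\]
for some frequency $\theta$ and some admissible polynomial $q$ of degree at most $K$. Consequently, every $g$ with $W_p(g)\leq W$ is within $L^1$-distance $\eps$ of a linear combination of such functions $\omega_\theta q$ whose coefficients have absolute sum at most $We^K$.
\end{theorem}

The starting point is that~(\ref{eqn:holder}) and its counterpart for rows cannot both be nearly tight on a two-dimensional space. The proof is deferred to Section~\ref{sec:matrix}.

\begin{lemma}\label{lem:matrix}
There is an absolute constant $c\in(0,1/2]$ with the following property. Let $X,Y\succeq0$ with $\|X\|_2=\|Y\|_2=1$. For matrices $G$ such that $G$ vanishes on the kernel of $X$ and $G^*$ vanishes on the kernel of $Y$, put
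\[N(G)=\tfrac12\big(\|GX^{-t}\|_2^2+\|Y^{-t}G\|_2^2\big)\; .\]
Then every two-dimensional complex space of such matrices contains some $G\neq0$ with $\|G\|_p^2\leq(1-ct)N(G)$.
\end{lemma}

Let $\beta=ct/2$. For a function $h$ on $J$, define the potential
\[\Phi(h)=\big(\E_{S\subseteq J}\|h\|_{S,p}^p\big)^{1/p}\; ,\]
where $S$ is uniform. Note that $\Phi(h)\geq\|h\|_2$. Our main technical lemma compares two ways of treating one variable.

\begin{lemma}\label{lem:onevariable}
Let $h$ be a function on $J$ and let $i\in J$. There are an orthonormal basis $\psi_0,\psi_1$ of the functions of $x_i$ and a function $\phi$ of $x_i$ of norm $1$ such that
\[\Phi(h_0)^2+\Phi(h_1)^2+\Phi(h')^2\leq2\Phi(h)^2\; ,\]
where $h=\psi_0\otimes h_0+\psi_1\otimes h_1$, and $h'$ results from applying $(I-\beta\Pi_\phi)^{-1/2}$ to coordinate $i$ of $h$.
\end{lemma}
\begin{proof}
We may assume that $\Phi(h)=1$. Let $J'=J\setminus\{i\}$. For a function $\psi$ of $x_i$, let $h_\psi=\E_{x_i}[\bar\psi h]$ and form the block-diagonal matrix
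\[G_\psi=2^{-|J'|/p}\bigoplus_{S\subseteq J'}M_S(h_\psi)\; ,\qquad\text{so that }\|G_\psi\|_p=\Phi(h_\psi)\; .\]
Take any orthonormal basis $\psi,\psi^\perp$. The $p$th power of the $p$-norm of the vertical stack of $G_\psi$ and $G_{\psi^\perp}$ is the average of $\|h\|_{S,p}^p$ over the sets $S\ni i$. For the horizontal stack, it is the average over the sets $S\not\ni i$. Complementing $S$ shows that the two averages agree. So {\em both} stacks have $p$-norm $\Phi(h)=1$.

Define $X$ and $Y$ from these stacks as in~(\ref{eqn:stack}). They do not depend on the basis. Define $N$ as in Lemma~\ref{lem:matrix}. By~(\ref{eqn:holder}) and~(\ref{eqn:stack}), $\psi\mapsto N(G_\psi)$ is a Hermitian form of trace $1$ that is at least $\Phi(h_\psi)^2$. Let $\phi$ and $\phi^\perp$ be its unit eigenvectors, with eigenvalues $1-\mu\geq\mu$.

By the same argument as for $h$, the number $\Phi(h')$ is the $p$-norm of either stack of $G_\phi$ and $(1-\beta)^{-1/2}G_{\phi^\perp}$. Apply~(\ref{eqn:holder}) with $X$ to the vertical stack and with $Y$ to the horizontal stack, and average the squares. This gives
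\[\Phi(h')^2\leq N(G_\phi)+\frac{N(G_{\phi^\perp})}{1-\beta}\leq1+ct\mu\; .\]
If $\mu=0$, then any basis $\psi_0,\psi_1$ will do. Otherwise, the matrices $G_\psi$ form a two-dimensional space, and Lemma~\ref{lem:matrix} yields a function $\psi_0$ of norm $1$ with
\[\Phi(h_{\psi_0})^2\leq(1-ct)N(G_{\psi_0})\leq N(G_{\psi_0})-ct\mu\; .\]
With $\psi_1=\psi_0^\perp$, we obtain $\Phi(h_0)^2+\Phi(h_1)^2\leq1-ct\mu$.
\end{proof}

The next lemma extracts a polynomial from a function that is concentrated near a center.

\begin{lemma}\label{lem:level}
Suppose that $|f|\leq1$, $|\langle f,G\rangle|\geq\gamma>0$, $\|D_{\phi,\eta}^{-1/2}G\|_2\leq1$, and $\|G\|_{[k],p}\leq1$ for all $k$. Then for every frequency $\theta$, there is an admissible $q$ of degree at most $4d(\phi,\theta)+(8/\eta)\ln(2/\gamma)$ with $|\langle f,\omega_\theta q\rangle|\geq\gamma/(2n+2)$.
\end{lemma}
\begin{proof}
Let $q_j$ be the homogeneous part of degree $j$ of $\bar\omega_\theta G$. It is the average of $\zeta^{-j}T_\zeta(\bar\omega_\theta G)$ over $\zeta$ on the unit circle. Both $T_\zeta$ and multiplication by $\bar\omega_\theta$ are tensor products of unitaries, so $q_j$ is admissible. Inverting Lemma~\ref{lem:centers}(a), we get
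\[\sum_je^{\eta j/4}\|q_j\|_2^2\leq\langle D_{\theta,\eta/4}^{-1}G,G\rangle\leq e^{\eta d(\phi,\theta)}\; .\]
Hence the sum of the $q_j$ beyond the stated degree has norm at most $\gamma/2$. One of the remaining parts, of which there are at most $n+1$, has the required correlation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
{\em Step 1: half of the variables.} Draw $I\subseteq[n]$ uniformly. We maintain a family of functions, initially $g$ alone. For $i=1,\ldots,n$, apply Lemma~\ref{lem:onevariable} to each member $h$. Replace $h$ by $h_0$ and $h_1$ if $i\in I$, and by $h'$ otherwise. By the lemma, the expected sum of $\Phi^2$ over the family never increases. Initially it is at most $W^2$.

The final members are indexed by $a\in\{0,1\}^I$. Let $\psi_a$ be the product of the basis functions chosen on the way to $a$. Two such products are orthogonal in the first coordinate in which their indices differ, so the $\psi_a$ form an orthonormal basis of the functions on $I$. Write $g=\sum_a\psi_a\otimes g_a$. The member with index $a$ is then $D_{\phi^a,\beta}^{-1/2}g_a$ for some center $\phi^a$ on the complement $\bar I$. Therefore $\Sigma(I)=\sum_a\|D_{\phi^a,\beta}^{-1/2}g_a\|_2^2$ has expectation at most $W^2$. Fix $I$ with $\Sigma(I)+\Sigma(\bar I)\leq2W^2$.

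For a function $v$ on $J\in\{I,\bar I\}$, put
\[\nu(v)^2=\min_\phi\|D_{\phi,\beta}^{-1/2}v\|_2^2+\sum_{k=1}^n\|v\|_{[k]\cap J,p}^2\; .\]
For $S\subseteq\bar I$, the matrix $M_S(g)$ is unitarily equivalent to the horizontal stack of the matrices $M_S(g_a)$. So~(\ref{eqn:stack}) gives
\begin{equation}\label{eqn:nu}
\sum_a\nu(g_a)^2\leq(n+2)W^2\; .
\end{equation}
The same holds with the roles of $I$ and $\bar I$ exchanged.

{\em Step 2: both halves.} Let $g=\sum_l\lambda_l\,u_l\otimes v_l$ be a singular value decomposition with $u_l$ on $I$ and $v_l$ on $\bar I$. Let $\lambda=(\eps/2W)^{2/(2-p)}$. The terms with $\lambda_l<\lambda$ have total squared norm at most $\lambda^{2-p}W^p\leq\eps^2/4$. The sum of the other terms thus has correlation at least $\eps/2$ with $f$, and these terms satisfy $\sum_l\lambda_l^{-1}\leq W^2/\lambda^3$.

We have $\lambda_lv_l=\sum_a\langle\psi_a,u_l\rangle g_a$. By~(\ref{eqn:nu}) and Cauchy-Schwarz, this is a combination of functions with $\nu\leq1$ whose coefficients have absolute sum at most $\sqrt{n+2}\,W$. The same is true of $\lambda_lu_l$. Substituting into $\lambda_l^{-1}(\lambda_lu_l)\otimes(\lambda_lv_l)$, we find $G=u\otimes v$ with $\nu(u),\nu(v)\leq1$ and
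\[|\langle f,G\rangle|\geq\gamma:=\frac{\eps\lambda^3}{2(n+2)W^4}\; .\]
Note that $\ln(1/\gamma)=O(t^{-1}\log(nW/\eps))$. By multiplicativity, $\|G\|_{[k],p}\leq1$ for all $k$, and $\|D_{\phi,\beta}^{-1/2}G\|_2\leq1$ for some center $\phi$ on $[n]$.

{\em Step 3: the center is close to a frequency.} By Cauchy-Schwarz, $\langle D_{\phi,\beta}f,f\rangle\geq\gamma^2$. Choose $\theta_i$ such that $\phi_i$ equals $|\phi_i|e^{\ii\theta_ix_i}$ up to a constant of modulus $1$. Then $|\langle\phi_i,e^{\ii\theta_ix_i}\rangle|=\E|\phi_i|$. In the basis of point masses, the entries of $D_{\phi,\beta}$ are bounded in absolute value by those of $D_{|\phi|,\beta}$, where $|\phi|=(|\phi_i|)_i$. Since $|f|\leq1$,
\[\gamma^2\leq\langle D_{|\phi|,\beta}1,1\rangle=\prod_i\Big(1-\beta\big(1-(\E|\phi_i|)^2\big)\Big)\leq e^{-\beta d(\phi,\theta)}\; .\]
So $d(\phi,\theta)\leq(2/\beta)\ln(1/\gamma)$, and Lemma~\ref{lem:level} with $\eta=\beta$ proves the first assertion.

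For the second, let $\mathcal A$ be the set of all functions $\omega_\theta q$ with $q$ admissible of degree at most $K$. It is compact and closed under multiplication by scalars of modulus at most $1$. If the assertion failed, a separating hyperplane would give an $f$ with $\max|f|=1$ and $|\langle f,g\rangle|>\eps+We^K\max_{G\in\mathcal A}|\langle f,G\rangle|$. As $|\langle f,g\rangle|\leq W$, this contradicts the first assertion.
\end{proof}

Plane waves alone do not suffice in Theorem~\ref{thm:structure}. Arrange $k^2$ of the variables in a square matrix $x$, and let $g(x)=k^{-k/2}\det x$. Hadamard's inequality gives $|g|\leq1$, and $\|g\|_2^2=k!/k^k\geq e^{-k}$. For any partition of the entries, write $x=x'+x''$ and expand $\det(x'+x'')$ into products of complementary minors. This shows that the rank is at most $\sum_j\binom kj^2\leq4^k$, so $W_1(g)\leq2^k$. On the other hand, the rows of $x$ are independent and the determinant is linear in each of them. Hence $|\langle\det,\omega_\theta\rangle|$ is at most the absolute determinant of a matrix whose rows consist of the degree-one Fourier coefficients of plane waves. These rows have norm at most $1$, so $|\langle g,\omega_\theta\rangle|\leq k^{-k/2}$ for all $\theta$. For $n=2^k$ and $f=g$, the assumptions of the theorem hold with $W$ and $1/\eps$ polynomial in $n$, yet every plane wave has correlation $n^{-\Omega(\log\log n)}$ with $f$.

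\section{Compressing the Derivatives of a Function}\label{sec:compress}

Fix $0<\eta\leq1/2$ and let $\rho=\sqrt{1-\eta}$. In the orthonormal basis $(1,\ii x)$ of the functions of one variable, define
\[A_0=T_\rho=\begin{pmatrix}1&0\\0&\rho\end{pmatrix},\qquad
A_1=\sqrt{\eta/2}\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
A_2=\sqrt{\eta/2}\begin{pmatrix}0&1\\0&0\end{pmatrix}.\]
Up to scalars, $A_2$ is the derivative and $A_1$ is $x$ times the derivative. For $a\in\{0,1,2\}^n$ and $u\in(\CC^3)^{\otimes n}$, let $A_a=\bigotimes_iA_{a_i}$ and $A_u=\sum_au_aA_a$. Since $\sum_aA_a^*A_a=I$, we have $\|A_u\|_\op\leq\|u\|$. For the same reason, if $|f|\leq1$, then the Hermitian form
\[Q(u)=\|A_uf\|_2^2\]
has trace at most $1$. Let $\Gamma=\operatorname{diag}(1,1,1/\rho)^{\otimes n}$, so that $T_\rho A_uT_\rho^{-1}=A_{\Gamma u}$.

Vectors $v_1,\ldots,v_m\in(\CC^3)^{\otimes n}$ are given {\em in product form} if $(v_{1,a},\ldots,v_{m,a})=B_1(a_1)\cdots B_n(a_n)$ for explicit matrices $B_i(0),B_i(1),B_i(2)$. Any sum $\sum_av_{l,a}\prod_i\xi_i(a_i)$ can then be evaluated by multiplying $n$ matrices.

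\begin{proposition}\label{prop:compress}
There is an algorithm $\mathrm{Compress}(f,\eta,\tau)$ that runs in time $\poly(n,1/\tau)$ for $0<\tau\leq1/2$. It returns an orthonormal basis, in product form, of a subspace $V\subseteq(\CC^3)^{\otimes n}$, and a Hermitian form $\tilde Q$ on $V$. With probability at least $9/10$, we have $\dim V\leq2/\tau$ and $\frac12\tilde Q\leq Q\leq\frac32\tilde Q$ on $V$, and the projection $P$ onto $V$ satisfies
\begin{equation}\label{eqn:compress}
\|T_\rho A_{u-Pu}f\|_2\leq(2\tau)^{t/2}\sum_{k=1}^n\|\Gamma u\|_{[k],p}
\end{equation}
for all $u$ and all $1\leq p<2$.
\end{proposition}
\begin{proof}
We first show how to estimate $Q$. Let $x$ be uniform, and let $y,y'$ have independent $\pm1$ entries of mean $\rho$. Then $(x\odot y,x\odot y')$ is a $(1-\eta)$-correlated pair. Given such a pair, we can draw $x$ from its conditional distribution, coordinate by coordinate. So we can sample $(x,y,y')$ together with $f(x\odot y)$ and $f(x\odot y')$. For one coordinate, put
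\[\xi_0=1\; ,\qquad\xi_1=(y-\rho)/\sqrt{2\eta}\; ,\qquad\xi_2=-\ii x\,\xi_1\; ,\]
and let $\xi_u(x,y)=\sum_au_a\prod_i\xi_{a_i}(x_i,y_i)$. Evaluating on the basis $(1,\ii x)$ shows that $A_uf(x)=\E_y[f(x\odot y)\xi_u(x,y)]$. Consequently,
\begin{equation}\label{eqn:estimator}
\langle A_uf,A_{u'}f\rangle=\E\Big[f(x\odot y)\,\xi_u(x,y)\,\overline{f(x\odot y')\,\xi_{u'}(x,y')}\Big]\; .
\end{equation}
For one coordinate and fixed $x$, we have $\E_y|\xi_u|^2=|u_0|^2+\frac12|u_1-\ii xu_2|^2\leq\|u\|^2$. A tensor product of contractions is a contraction, so $\E_y|\xi_u(x,y)|^2\leq\|u\|^2$ holds for $n$ coordinates and every $x$. For unit vectors $u$ and $u'$, the random variable in~(\ref{eqn:estimator}) therefore has second moment at most $1$.

Regard $(\CC^3)^{\otimes k}$ as a subspace of $(\CC^3)^{\otimes n}$ by padding indices with the letter $0$. Let $V_0=\CC$. For $k=1,\ldots,n$, use~(\ref{eqn:estimator}) to compute a Hermitian form $\tilde Q$ that is within $\tau/2$ of $Q$, in operator norm, on $V_{k-1}\otimes\CC^3$. Let $V_k$ be spanned by the eigenvectors of $\tilde Q$ with eigenvalue at least $\tau$. Their coordinates form the matrices $B_k(\cdot)$. Return $V=V_n$ and the last form $\tilde Q$.

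We draw enough samples that all estimates are accurate with probability at least $9/10$. In that case $Q\geq\tau/2$ on unit vectors of $V_k$, so $\dim V_k\leq2/\tau$ by the bound on the trace. This gives the running time. The comparison of $Q$ and $\tilde Q$ on $V$ is immediate.

Let $E_k$ project onto the orthogonal complement of $V_k$ in $V_{k-1}\otimes\CC^3$. On unit vectors of this complement, $Q\leq2\tau$. Moreover, $I-P=\sum_kE_k\otimes I$. Consider the linear map
\[\Lambda_k:\ \Gamma u\longmapsto T_\rho A_{(E_k\otimes I)u}f\; .\]
Since $\|u\|\leq\|\Gamma u\|$, it has norm at most $1$ with respect to $\|\cdot\|_{[k],2}$. If $u=u'\otimes u''$ with $u'\in(\CC^3)^{\otimes k}$, then
\[T_\rho A_{E_ku'\otimes u''}f=(T_\rho\otimes A_{\Gamma u''})\,A_{E_ku'}f\; ,\]
because the padded operator $A_{E_ku'}$ acts as $T_\rho$ on the last $n-k$ coordinates. The norm of this function is at most $\sqrt{2\tau}\,\|u'\|\,\|\Gamma u''\|\leq\sqrt{2\tau}\,\|\Gamma u\|$. By the singular value decomposition, $\Lambda_k$ has norm at most $\sqrt{2\tau}$ with respect to $\|\cdot\|_{[k],1}$. Interpolating and summing over $k$ gives~(\ref{eqn:compress}).
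\end{proof}

\section{A Sieve for Plane Waves}\label{sec:sieve}

The {\em mass} of $f$ at the frequency $\theta$ is $m_\eta(\theta)=\langle D_{\theta,\eta}f,f\rangle$. This is the noise stability of $\bar\omega_\theta f$, so it can be estimated from $(1-\eta)$-correlated pairs.

\begin{theorem}\label{thm:sieve}
Let $|f|\leq1$ and $L\geq2+\ln n$. There is an algorithm $\mathrm{WaveSieve}(f,L)$ that uses $\RW(f)$, runs in time $e^{O(L)}$, and returns a list of frequencies. For each $\theta^*$ with $m_{1/2}(\theta^*)\geq e^{-L}$, with probability at least $9/10$ the list contains some $\theta$ with $d(\theta,\theta^*)=O(L)$.
\end{theorem}

Let $R=2^{16}$. For $z\in(\R^2)^n$, let $u(z)=\bigotimes_i(1,z_{i1},z_{i2})$. We first show that $A_{u(z)}f$ is large when $z$ points in the direction of $\pi^*=\pi(\theta^*)$.

\begin{lemma}\label{lem:tilt}
Let $\eta\leq1/(16R^2)$, let $w\in(\R^2)^n$ with $|w_i|\leq1$ for all $i$, and let $z=R\sqrt{2\eta}\,w$. Then
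\[\|T_\rho A_{u(z)}f\|_2^2\geq m_{1/2}(\theta^*)\cdot\exp\big(2R\eta\langle w,\pi^*\rangle-9\eta\|\pi^*\|^2-3\eta\|w\|^2\big)\; .\]
\end{lemma}
\begin{proof}
Consider one coordinate and drop its index. The corresponding factor of $T_\rho A_{u(z)}$ is
\[B=\begin{pmatrix}1&R\eta w_2\\0&1-\eta+\rho R\eta w_1\end{pmatrix},\]
and the center is $\phi=(\cos\theta^*,\sin\theta^*)$. Let $v=(v_0,v_1)\in\CC^2$ be a unit vector, let $b=\|\Pi_\phi v\|$, and let $\pi_v=(|v_1|^2,\Re\bar v_0v_1)$. We have $|\pi_v-\pi^*|\leq\|vv^*-\phi\phi^*\|_\op=b$ and $|v_1|\leq|\pi^*|+b$. Using $R(1-\rho)\leq1$ and $R|w|b\leq|w|^2+R^2b^2/4$, we get
\[\Re\langle Bv,v\rangle\geq1-2\eta|v_1|^2+R\eta\langle w,\pi_v\rangle\geq1+\kappa-\tfrac12R^2\eta b^2\; ,\]
where $\kappa=\eta\,(R\langle w,\pi^*\rangle-4|\pi^*|^2-|w|^2)$. Since $|\kappa|\leq2R\eta\max\{|\pi^*|,|w|\}$, we have $|2\kappa|\leq1/2$ and $4\kappa^2\leq\eta(|\pi^*|^2+|w|^2)$. Therefore
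\[\|Bv\|^2\geq2\Re\langle Bv,v\rangle-1\geq(1+2\kappa)(1-b^2/2)\geq e^{2\kappa-4\kappa^2}(1-b^2/2)\; .\]
In other words, $B^*B\succeq\exp(2R\eta\langle w,\pi^*\rangle-9\eta|\pi^*|^2-3\eta|w|^2)\,(I-\frac12\Pi_\phi)$. Now take the tensor product over all coordinates.
\end{proof}

Next we round. Let $F(z)$ be the value at $u(z)$ of a positive semidefinite Hermitian form of trace $1$. For $Z$ uniform in $(\{-1,1\}^2)^n$, the entries of $u(Z)$ are orthonormal, so $F(Z)$ is a probability density. Draw $Z$ according to this density. Let $r_i$ be the square root of the conditional density of $Z_i$ given $Z_1,\ldots,Z_{i-1}$. Output the vector $a\in(\R^2)^n$ with
\[a_i=\E_\zeta[r_i(\zeta)\zeta]\; ,\qquad\zeta\text{ uniform in }\{-1,1\}^2\; .\]
We call $a$ a {\em rounding} of $F$.

\begin{lemma}\label{lem:rounding}
Let $z$ satisfy $|z_{i1}|+|z_{i2}|\leq1/2$ for all $i$, and let $\mu=\sqrt{F(z)}>0$. With probability at least $(\mu/2)^2e^{-\|z\|^2}$, a rounding of $F$ satisfies $\langle a,z\rangle-\|a\|^2/2\geq\ln(\mu/2)$.
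\end{lemma}
\begin{proof}
Expectations in this proof are uniform, and we set $r_i=1$ after a prefix of probability zero. Let $\ell_i(\zeta)=1+\langle z_i,\zeta\rangle>0$ and $\ell(Z)=\prod_i\ell_i(Z_i)$. Then $u(z)=\E[\ell(Z)u(Z)]$. Since $\sqrt F$ is a seminorm of $u$, it follows that $\mu\leq\E[\ell\sqrt F]$.

Let $s_i=\E_\zeta[r_i(\zeta)\ell_i(\zeta)]>0$, which depends only on $Z_1,\ldots,Z_{i-1}$. As $\sqrt{F(Z)}=\prod_ir_i(Z_i)$, averaging over $Z_n,\ldots,Z_1$ in turn gives $\E[\ell\sqrt F/\prod_is_i]=1$. Let $\mathcal E$ be the event that $\prod_is_i\geq\mu/2$. Its complement contributes at most $\mu/2$ to $\E[\ell\sqrt F]$. Hence
\[(\mu/2)^2\leq\E[\ell\sqrt F\,1_{\mathcal E}]^2\leq\E[\ell^2]\cdot\E[F1_{\mathcal E}]\leq e^{\|z\|^2}\,\E[F1_{\mathcal E}]\; .\]
So $\mathcal E$ has the stated probability under the density $F$. By Bessel's inequality, $(\E r_i)^2+|a_i|^2\leq1$, and thus $s_i=\E r_i+\langle a_i,z_i\rangle\leq\exp(\langle a_i,z_i\rangle-|a_i|^2/2)$. On $\mathcal E$, this gives the claimed inequality.
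\end{proof}

\begin{lemma}\label{lem:refine}
Let $L\geq2+\ln n$ and $\Delta\geq16R^2L$. There is a procedure $\mathrm{Refine}(\theta,\Delta)$ with running time $e^{O(L)}$ and the following property. If $m_{1/2}(\theta^*)\geq e^{-L}$ and $d(\theta,\theta^*)\leq\Delta$, then with probability at least $e^{-O(L)}$ it returns a frequency $\theta'$ with $d(\theta',\theta^*)\leq\Delta/256$.
\end{lemma}
\begin{proof}
Replacing $f$ by $\bar\omega_\theta f$ shifts all frequencies by $-\theta$. So we may assume that $\theta=0$ and $\|\pi^*\|^2\leq\Delta$.

{\em The procedure.} Run $\mathrm{Compress}$ with $\eta=L/\Delta$ and $\tau=e^{-6R^2L}$, and give up if $V=0$. Let $F(z)=\tilde Q(Pu(z))/\tr\tilde Q$. By the product form, $F(Z)$ is a quadratic form in a product of $n$ matrices, the $i$th of which depends only on $Z_i$. Averaging these matrices out from the right yields all conditional densities, so roundings of $F$ can be drawn in time $e^{O(L)}$.

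Let $\alpha=1/(9R^3)$, and let $\mathcal D$ be the product of the $n$ discs bounded by the circles on which the $\pi(\cdot)_i$ lie. Start with $y=0\in\mathcal D$. Repeat the following $8/\alpha$ times: draw a fresh rounding $a$, let $b=\sqrt{2/\eta}\,a$, and replace $y$ by the point of $\mathcal D$ nearest to $(1-\alpha)y+\alpha b$. Finally, return a frequency $\theta'$ that minimizes $\|\pi(\theta')-y\|$.

{\em One round.} Assume that $\mathrm{Compress}$ succeeds. Let $w=\pi^*-y$, so that $|w_i|\leq1$, and suppose that $\|w\|^2\leq\Delta$. This holds initially. Let $z=R\sqrt{2\eta}\,w$ and $\sigma=R\eta\langle w,\pi^*\rangle$. Then $|z_{i1}|+|z_{i2}|\leq1/2$, $\|z\|^2\leq2R^2L$, and $|\sigma|\leq RL$. Lemma~\ref{lem:tilt} gives $\|T_\rho A_{u(z)}f\|_2\geq e^{\sigma-7L}$. The vector $\Gamma u(z)$ is a tensor product of norm at most $e^{\|z\|^2}$. By~(\ref{eqn:compress}) with $p=1$,
\[\|A_{Pu(z)}f\|_2\geq e^{\sigma-7L}-n\sqrt{2\tau}\,e^{2R^2L}\geq\tfrac12e^{\sigma-7L}\; .\]
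In particular, $V\neq0$. Since $\tr\tilde Q\leq2$ and $\tilde Q\geq\frac23Q$, we have $F(z)\geq\frac13Q(Pu(z))$, and so $\frac12\sqrt{F(z)}\geq e^{\sigma-8L}$. By Lemma~\ref{lem:rounding}, with probability at least $e^{-4R^2L}$ we get $\langle a,z\rangle-\|a\|^2/2\geq\sigma-8L$. After dividing by $\eta$, this reads
\[R\,\langle b-\pi^*,w\rangle\geq\|b\|^2/4-8\Delta\; .\]
It follows that $\langle b-\pi^*,w\rangle\geq-8\Delta/R$. Since the left-hand side is at most $R\sqrt\Delta(\|b\|+\sqrt\Delta)$, it also follows that $\|b\|\leq5R\sqrt\Delta$. Projecting onto the convex set $\mathcal D$ does not increase the distance to $\pi^*$. The new value $w'$ of $w$ therefore satisfies
\[\|w'\|^2\leq\|(1-\alpha)w-\alpha(b-\pi^*)\|^2\leq(1-\alpha)\|w\|^2+\frac{16\alpha\Delta}R+36\alpha^2R^2\Delta=(1-\alpha)\|w\|^2+\frac{20\alpha\Delta}R\; .\]
In particular, $\|w'\|^2\leq\Delta$.

{\em All rounds.} The number of rounds is constant, so all of them succeed with probability at least $e^{-O(L)}$. In that case, $\|\pi^*-y\|^2\leq(e^{-8}+20/R)\Delta\leq2^{-10}\Delta$ at the end. Finally, $\|\pi(\theta')-\pi^*\|\leq2\|y-\pi^*\|$ by the choice of $\theta'$.
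\end{proof}

\begin{algorithm}[htb]
\caption{WaveSieve}\label{alg:sieve}
\begin{algorithmic}[1]
 \STATE {\bf Input} $L$ and access to $\RW(f)$
 \STATE Let $\mathcal L=\{0\}$ and $\Delta=n$.
 \STATE While $\Delta\geq16R^2L$:
 \STATE \quad For each $\theta\in\mathcal L$, run $\mathrm{Refine}(\theta,\Delta)$ independently $e^{O(L)}$ times. Collect the results.
 \STATE \quad For each result $\theta'$, estimate $m_{\eta'}(\theta')$ to within $e^{-5L}/4$, where $\eta'=256L/\Delta$.
 \STATE \quad Discard the results whose estimate is below $e^{-5L}/2$.
 \STATE \quad Let $\mathcal L$ be a maximal subset of the rest in which all pairs have $d>\Delta/8$.
 \STATE \quad Replace $\Delta$ by $\Delta/4$.
 \STATE {\bf Return} $\mathcal L$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sieve}]
We show that Algorithm~\ref{alg:sieve} maintains two invariants: $\mathcal L$ contains some $\theta$ with $d(\theta,\theta^*)\leq\Delta$, and $|\mathcal L|\leq2e^{6L}$. Both hold initially, and together they prove the theorem.

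There are at most $n$ iterations. By Lemma~\ref{lem:refine}, we can choose the numbers of repetitions and samples so that, except with probability $1/(10n)$ per iteration, some result $\theta'$ has $d(\theta',\theta^*)\leq\Delta/256$ and all estimates are accurate. Since $4\eta'\leq1/2$, Lemma~\ref{lem:centers}(a) gives
\[D_{\theta^*,1/2}\preceq D_{\theta^*,4\eta'}\preceq e^{4L}D_{\theta',\eta'}\; .\]
So $m_{\eta'}(\theta')\geq e^{-5L}$, and $\theta'$ is not discarded. By maximality, the new list contains some $\theta$ with $\sqrt{d(\theta,\theta^*)}\leq\sqrt{\Delta/8}+\sqrt{\Delta/256}\leq\sqrt{\Delta/4}$.

Let the new list have $M$ members, and let $D_1,\ldots,D_M$ be their operators $D_{\theta,\eta'}$. Each member has mass at least $e^{-6L}$. The operator $\sum_jD_j$ has the same norm as the block matrix $(D_j^{1/2}D_l^{1/2})_{j,l}$. By Lemma~\ref{lem:centers}(b), the off-diagonal blocks have norm at most $e^{-8L}$. Hence
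\[Me^{-6L}\leq\sum_j\langle D_jf,f\rangle\leq1+Me^{-8L}\; ,\]
which gives $M\leq2e^{6L}$.
\end{proof}

\section{Agnostically Learning Low-Communication Functions}\label{sec:learning}

We first combine the preceding sections into a weak learner.

\begin{proposition}\label{prop:weak}
There are a number $\gamma=(nW/\eps)^{-O(t^{-3})}$ and an algorithm with running time $\poly(1/\gamma,\log(1/\delta))$ that, given $\RW(f)$ for some $f:\cube\ra[-1,1]$, returns an efficiently computable $h:\cube\ra[-1,1]$. If $|\langle f,g\rangle|\geq\eps$ for some $g$ with $W_p(g)\leq W$, then $\langle f,h\rangle\geq\gamma$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
Let $K\geq2+\ln n$, $\theta^*$, and $q^*$ be given by Theorem~\ref{thm:structure}. The function $G=2^{-K/2}\omega_{\theta^*}q^*$ satisfies $\|D_{\theta^*,1/2}^{-1/2}G\|_2\leq1$ and $|\langle f,G\rangle|\geq e^{-2K}$. By Cauchy-Schwarz, $m_{1/2}(\theta^*)\geq e^{-4K}$.

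Run $\mathrm{WaveSieve}(f,4K)$. For each $\theta$ in the list, run $\mathrm{Compress}(\bar\omega_\theta f,1/2,\tau)$, with $\tau$ chosen below. With probability at least $4/5$, the list contains some $\theta$ with $d(\theta,\theta^*)=O(K)$ for which the compression succeeds. Fix this $\theta$ and let $f'=\bar\omega_\theta f$. By Lemma~\ref{lem:level}, there is an admissible $q$ of degree $j=O(K)$ with $|\langle f',q\rangle|\geq e^{-3K}$.

For $u\in(\CC^3)^{\otimes n}$, let $h_u=A_u^*1$. Then $\|h_u\|_2\leq\|u\|$ and $\langle f',h_u\rangle=\langle T_\rho A_uf',1\rangle$. In one variable, $A_0^*1=1$, $A_1^*1=0$, and $A_2^*1=\ii x/2$. So $h_u$ is efficiently computable if $u$ is given in product form. Moreover, $q=h_u$ for the following vector $u$. If $a$ equals $2$ on a set $S$ and $0$ elsewhere, then $u_a$ is the complex conjugate of $(2/\ii)^j\hat q(S)$, and all other entries vanish. Since $q$ is admissible, $\|u\|\leq2^j$ and $\|\Gamma u\|_{[k],p}\leq3^j$.

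Choose $\tau=e^{-O(K/t)}$ so small that $n(2\tau)^{t/2}3^j\leq e^{-3K}/2$ for all degrees $j$ that can occur. Then~(\ref{eqn:compress}) gives $|\langle f',h_{Pu}\rangle|\geq e^{-3K}/2$. The coefficients of $Pu$ in the basis of $V$ have absolute sum at most $2^j\sqrt{2/\tau}$. So some basis vector $v$ satisfies
\[|\langle f,\omega_\theta h_v\rangle|\geq\gamma_1\; ,\qquad\text{where }\gamma_1=e^{-O(K/t)}\; .\]
The real or the imaginary part of $\pm\omega_\theta h_v$ has correlation at least $\gamma_1/2$ with $f$, and its norm is at most $1$. Clipping it to $[-4/\gamma_1,4/\gamma_1]$ loses at most $\gamma_1/4$. After rescaling to $[-1,1]$, the correlation is at least $\gamma_1^2/16$.

The algorithm lists these rescaled functions for all $\theta$ and $v$, repeats the whole process $O(\log(1/\delta))$ times, and returns the candidate with the largest estimated correlation on fresh examples. This proves the claim with $\gamma=\gamma_1^2/32$.
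\end{proof}

It remains to boost, which we do as in~\cite{KK09,Fel10}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma\leq\eps$ be as in Proposition~\ref{prop:weak}, and let $\varphi(z)=\min\{1,\max\{0,1-z\}\}$. We analyze Algorithm~\ref{alg:learn}.

\begin{algorithm}[htb]
\caption{Learn}\label{alg:learn}
\begin{algorithmic}[1]
 \STATE {\bf Input} $p,W,\eps,\delta$ and access to $\RW(f)$
 \STATE Let $H=0$.
 \STATE Repeat:
 \STATE \quad Let $r=f\cdot\varphi(fH)$. Apply Proposition~\ref{prop:weak} to $r$ and call the result $h'$.
 \STATE \quad Estimate $\langle r,h''\rangle$ to within $\gamma/4$ for both $h''\in\{h',-\sgn H\}$.
 \STATE \quad If the estimate for some $h''$ is at least $3\gamma/4$, replace $H$ by $H+(\gamma/2)h''$.
 \STATE \quad Otherwise, {\bf return} $h=\sgn H$.
\end{algorithmic}
\end{algorithm}

Assume that all calls and estimates succeed. Let $\Psi(z)=\int_z^\infty\varphi$. The potential $\E[\Psi(fH)]$ is nonnegative and starts at $1/2$. Since $\varphi$ is $1$-Lipschitz, each update lowers it by at least $(\gamma/2)\langle r,h''\rangle-\gamma^2/8\geq\gamma^2/8$. So there are at most $4/\gamma^2$ updates, and it suffices to allow each round a failure probability of $\gamma^2\delta/10$. The function $H$ is computed by a circuit that grows by one weak hypothesis, or by a constant number of gates, per round. This gives the time bounds.

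When the algorithm stops, $\langle r,-h\rangle<\gamma\leq\eps$ and $\langle r,h'\rangle<\gamma$. By Proposition~\ref{prop:weak}, the latter implies that $|\langle r,g\rangle|<\eps$ for all $g$ with $W_p(g)\leq W$. Wherever $h\neq f$, we have $fH\leq0$ and hence $r=f$. For every real $g$ with $W_p(g)\leq W$, we conclude that
\[2\Pr[h\neq f]=\langle r,f-h\rangle\leq\langle r,f-g\rangle+2\eps=\E[\varphi(fH)(1-fg)]+2\eps\leq\E[\max\{0,1-fg\}]+2\eps\; .\qedhere\]
\end{proof}

Theorem~\ref{thm:comm} is immediate from Theorem~\ref{thm:main} and the next lemma, which is proved in Section~\ref{sec:protocols}.

\begin{lemma}\label{lem:protocols}
Every $g$ in the class of Theorem~\ref{thm:comm} has $W_p(g)=O(s)$, where $p$ is given by $t=1/(40C)$.
\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:classes}]
In case~(a), $W_1(g)\leq\sqrt s$ by Cauchy-Schwarz. A branching program of width $s$ that reads the variables of $S$ first shows that $M_S(g)$ has rank at most $s$. For~(b), Nisan~\cite{Nis93} showed that a halfspace has, under any partition, a public-coin protocol with error $1/s$ and cost $O(\log(ns))$. Apply Lemma~\ref{lem:protocols} with $s=n+2$. For~(c), note that $W_1$ is a norm and $W_1(\chi_S)=1$.

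Since $W_p\leq W_1$, one fixed $p<2$ serves for all three classes. If $f$ is a majority vote of $g_1,\ldots,g_s$, with ties resolved to $+1$, let $g=1+2\sum_jg_j$. Then $W_p(g)$ is polynomial in $n$ and $s$, and $fg\geq1$ everywhere. So the right-hand side of~(\ref{eqn:main}) equals $\eps$. An intersection of halfspaces is a majority vote of these halfspaces and of constant functions.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:matrix}}\label{sec:matrix}

Suppose that $\|G\|_p^2>(1-ct)N(G)$ for all $G\neq0$ in a two-dimensional space. We derive a contradiction when $c$ is a sufficiently small absolute constant. All quasi-norms below have exponent at least $1/4$, so they satisfy the triangle inequality up to an absolute factor.

Take $G$ in the space with $N(G)=1$, and let $H=GX^{-t}$. By~(\ref{eqn:holder}), each of the two squared norms in $N(G)$ is at least $\|G\|_p^2>1-ct$. Hence $\|G\|_p\leq1$ and $1-ct\leq\|H\|_2^2\leq1+ct$. By~(\ref{eqn:threelines}),
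\[\left(\frac{\|HX\|_1}{\|H\|_2}\right)^{2t}\geq\frac{\|G\|_p^2}{\|H\|_2^2}\geq\frac{1-ct}{1+ct}\geq e^{-3ct}\; .\]
So $\|HX\|_1\geq1-O(c)$. Choose a unitary $U$ such that $Z=U(H^*H)^{1/2}$ satisfies $\tr(ZX)=\|HX\|_1$. Then
\[\|Z-X\|_2^2=\|H\|_2^2+1-2\|HX\|_1=O(c)\; .\]
Since $Z^*Z=H^*H$, H\"older's inequality gives $\|H^*H-X^2\|_1=O(\sqrt c)$. Multiply by $X^t$ on both sides. As $\|X^t\|_{2/t}=1$ and $2/p=1+t$, we obtain the first of the two estimates
\begin{equation}\label{eqn:gram}
\|G^*G-X^{4/p}\|_{p/2}=O(\sqrt c)\; ,\qquad\|GG^*-Y^{4/p}\|_{p/2}=O(\sqrt c)\; .
\end{equation}
The second follows by the same argument for $G^*$ and $Y$.

Now let $G_0,G_1$ be a basis of the space that is orthonormal with respect to $N$. For $\zeta\in\{\pm1,\pm\ii\}$, the matrix $M_\zeta=(G_0+\zeta G_1)/\sqrt2$ has $N(M_\zeta)=1$, and
\[G_0^*G_1=\frac12\sum_\zeta\bar\zeta\,\big(M_\zeta^*M_\zeta-X^{4/p}\big)\; .\]
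By the first estimate in~(\ref{eqn:gram}), $\|G_0^*G_1\|_{p/2}=O(\sqrt c)$. Hence
\[\|G_0G_0^*G_1G_1^*\|_{p/4}\leq\|G_0\|_p\,\|G_0^*G_1\|_{p/2}\,\|G_1\|_p=O(\sqrt c)\; .\]
By the second estimate in~(\ref{eqn:gram}), applied to $G_0$ and to $G_1$, we have $\|G_0G_0^*G_1G_1^*-Y^{8/p}\|_{p/4}=O(\sqrt c)$. Together, these bounds give $1=\|Y^{8/p}\|_{p/4}=O(\sqrt c)$, which is false for small $c$.\qed

\section{Proof of Lemma~\ref{lem:protocols}}\label{sec:protocols}

Fix a partition $(S,\bar S)$. For odd $m$, run the protocol $m$ times independently and take the majority. Let $g_m(x)$ be the expected output. Once the coins are fixed, the output is a Boolean function whose matrix has rank at most $s^{Cm}$. By Cauchy-Schwarz and convexity, $\|g_m\|_{S,1}\leq s^{Cm/2}$. The majority errs with probability at most $\big(\frac4s(1-\frac1s)\big)^{m/2}$, which is at most $s^{-m/20}$ for $s\geq3$. So $\|g-g_m\|_2\leq2s^{-m/20}$.

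We apply~(\ref{eqn:threelines}) with $X=I$ and $t=1/(40C)$. This gives $\|g_1\|_{S,p}\leq s^{1/80}$ and
\[\|g_{m+2}-g_m\|_{S,p}\leq\big(4s^{-m/20}\big)^{1-t}\big(2s^{C(m+2)/2}\big)^t\leq4s^{(2-m)/80}\; .\]
Summing over all odd $m$ yields $\|g\|_{S,p}=O(s^{1/80})$.\qed

\end{document}
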